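# Pairwise Distances and Their Kernels Without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semimetrics of negative type and distributions with enough moments, the energy distance is a maximum mean discrepancy (MMD), and the distance covariance is a Hilbert–Schmidt independence criterion (HSIC). We remove the moment conditions. For the powers $\|z-z'\|^q$, $0<q<2$, of a Hilbert distance, we prove both identities for all probability distributions, with values in $[0,\infty]$. For these powers, and for every metric of negative type, the formulas in terms of pairwise distances converge absolutely exactly when the kernel embeddings exist. For the classical distance covariance of nonconstant variables, this happens if and only if $\mathbb E[(1+\|X\|\wedge\|X'\|)(1+\|Y\|\wedge\|Y'\|)]<\infty$, where $(X',Y')$ is an independent copy of $(X,Y)$. The same condition is necessary and sufficient for the unbiased estimator to converge almost surely to a finite limit. Finally, we show that strong negative type need not separate distributions that lack a first moment.

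## 1. Introduction

Two families of statistics are widely used to compare distributions and to detect dependence. One is built from expected pairwise distances. It contains the energy distance (Székely & Rizzo, 2004) and the distance covariance (Székely et al., 2007), which Lyons (2013) carried over to metric spaces. The other is built from embeddings of distributions in a reproducing kernel Hilbert space (RKHS), and contains the MMD (Gretton et al., 2012) and HSIC (Gretton et al., 2005). Sejdinovic et al. (2012) proved that the two families coincide for semimetrics of negative type. Their theorem assumes finite first moments, and the journal version (Sejdinovic et al., 2013) takes second moments for the distance covariance.

These assumptions do not describe the domain of either side. Sejdinovic et al. (2012, Appendix A.4) observe that half a moment suffices for the MMD, and the original definition of distance covariance, through characteristic functions, makes sense for every distribution. The closest study of this gap is by Janson (2021). He reconciles the different definitions of distance covariance under first moments, and under slightly weaker Lorentz space conditions on the marginals, with partial results beyond that range. Other extensions of the distance formulas (Böttcher et al., 2018; Guella, 2022; Edelmann, 2026) assume that the distances are integrable. No condition on the marginals alone can be exact, however, since the answer also depends on the dependence structure (Example 12).

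We strengthen the equivalence in three ways. First, for powers of a Hilbert distance, we prove it for all distributions, including those that have no kernel embedding. Second, for these powers and for all metrics of negative type, we show that the pairwise distance formulas and the kernel embeddings have the same domain, and we identify this domain. Third, for the classical statistics, we show that the domain is also exactly the range of the strong law: outside it, the unbiased estimators are almost surely unbounded, even under the null hypothesis.

Section 2 fixes notation, and Section 3 states the equivalence theorems. Section 4 asks which distributions can be told apart on the enlarged domain. Section 5 treats the estimators, and Section 6 gives examples. The proofs are in the Appendix.

## 2. Definitions and Notation

All Hilbert spaces are real and separable. Primes and subscripts on random variables denote independent copies, and $\wedge$ denotes the minimum. An expectation is *defined* if the positive or the negative part of the integrand is integrable. The positive constants $c,C$ may change from line to line.

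### 2.1. Kernel Embeddings

A random vector $U$ in a Hilbert space is *weakly integrable* if $\langle f,U\rangle$ is integrable for every $f$. The closed graph theorem then gives
$$\mathbb E|\langle f,U\rangle|\le C\|f\|.\tag{1}$$
Thus $U$ has a Pettis mean $\mathbb EU$, and $\|\mathbb E[1_AU]\|\le C$ for all events $A$.

**Definition 1 (Kernel embedding).** Let $k$ be a measurable kernel with RKHS $\mathcal H_k$. A probability measure $P$ is *embeddable* if every $f\in\mathcal H_k$ is $P$-integrable. Its embedding $\mu_k(P)$ is the Pettis mean of $k(\cdot,Z)$, where $Z\sim P$.

This says precisely that some $\mu_k(P)$ satisfies $\mathbb Ef(Z)=\langle f,\mu_k(P)\rangle$ for all $f\in\mathcal H_k$. The familiar condition $\mathbb Ek^{1/2}(Z,Z)<\infty$ is only sufficient.

### 2.2. Semimetrics of Negative Type

A semimetric on $\mathcal Z$ is a symmetric function $\rho\ge0$ that vanishes exactly on the diagonal. It has negative type if $\sum_{i,j}\alpha_i\alpha_j\rho(z_i,z_j)\le0$ whenever $\sum_i\alpha_i=0$. In that case, for a fixed point $z_0$, the *distance kernel*
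$$k(z,z')=\tfrac12[\rho(z,z_0)+\rho(z',z_0)-\rho(z,z')]$$
is positive definite (Berg et al., 1984). Its feature map $\varphi(z)=k(\cdot,z)$ satisfies
$$\rho(z,z')=\|\varphi(z)-\varphi(z')\|^2.\tag{2}$$
Throughout, semimetrics have negative type, spaces are separable under the metric $\rho^{1/2}$, and measures are Borel. If $\rho$ is itself a metric, the triangle inequality gives
$$0\le k(z,z')\le\rho(z,z_0)\wedge\rho(z',z_0).\tag{3}$$

**Definition 2 (Power distance).** The *power distance* with exponent $0<q<2$ on a Hilbert space is $\rho(z,z')=\|z-z'\|^q$. We take $z_0=0$.

It is a metric for $q\le1$, while for $q>1$ its kernel takes both signs. By (2), our results on power distances apply to $\rho^s$ for every semimetric $\rho$ of negative type and every $0<s<1$.

For dependence problems we have two spaces $(\mathcal X,\rho_{\mathcal X})$ and $(\mathcal Y,\rho_{\mathcal Y})$, with distance kernels $k_{\mathcal X},k_{\mathcal Y}$ and feature maps $\varphi,\psi$. The product kernel $\kappa=k_{\mathcal X}k_{\mathcal Y}$ has RKHS $\mathcal H_\kappa=\mathcal H_{k_{\mathcal X}}\otimes\mathcal H_{k_{\mathcal Y}}$. When both semimetrics are power distances, their exponents are $q$ and $r$.

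## 3. Distances and Covariances

We first write the distance-based quantities in forms that do not presuppose moments. We then identify them with their kernel counterparts.

### 3.1. Energy Distance and Distance Covariance

Let $Z\sim P$ and $W\sim Q$ be independent, and let $(X,Y)\sim P_{XY}$. Put
$$h_E=\rho(Z,W')+\rho(Z',W)-\rho(Z,Z')-\rho(W,W'),$$
$$\Delta_X=\rho_{\mathcal X}(X_1,X_2)-\rho_{\mathcal X}(X_2,X_3)+\rho_{\mathcal X}(X_3,X_4)-\rho_{\mathcal X}(X_4,X_1).$$
Define $\Delta_Y$ in the same way, and let $h_V=\frac14\Delta_X\Delta_Y$.

**Definition 3 (Four-point forms).** The energy distance is $D(P,Q)=\mathbb Eh_E$, and the distance covariance is $\mathcal V^2(X,Y)=\mathbb Eh_V$, whenever these expectations are defined.

When all terms are separately integrable, expanding gives the usual three-term formulas. The second expression is taken from Janson (2021).

Power distances admit another definition, which always applies. Let $\pi_q(dt)=c_qt^{-1-q/2}dt$ on $(0,\infty)$, with $c_q$ chosen so that
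$$\|z\|^q=2\int_0^\infty(1-e^{-t\|z\|^2})\,\pi_q(dt).\tag{4}$$
Restricting the integral to $J_\varepsilon=[\varepsilon,1/\varepsilon]$ gives bounded semimetrics $\rho^\varepsilon$ of negative type, which increase to $\rho$ as $\varepsilon\downarrow0$.

**Definition 4 (Regularized forms).** For power distances, $D_*(P,Q)$ and $\mathcal V_*^2(X,Y)$ are the limits, as $\varepsilon\downarrow0$, of the energy distance and the distance covariance computed with these bounded semimetrics.

The limits are monotone, so they exist in $[0,\infty]$. In Euclidean spaces, write each Gaussian in (4) as a Fourier transform and apply Tonelli's theorem. This shows that $\mathcal V_*^2$ is the weighted integral of characteristic functions that Székely et al. (2007) use as their definition. Approximation by bounded semimetrics appears in Böttcher et al. (2018), and Gaussian representations in Hilbert space appear in Dehling et al. (2020) and Janson (2021).

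### 3.2. Maximum Mean Discrepancy

**Definition 5 (MMD).** For arbitrary $P$ and $Q$, let
$$\gamma_k(P,Q)=\sup_f\,\mathbb E[f(Z)-f(W)]\in[0,\infty].$$
The supremum is over those $f$ in the unit ball of $\mathcal H_k$ for which the expectation is defined.

For embeddable measures, this is the usual quantity $\|\mu_k(P)-\mu_k(Q)\|$.

**Theorem 6.** *Let $P$ and $Q$ be arbitrary probability measures on $(\mathcal Z,\rho)$.*

1. *If $D(P,Q)$ is defined, then $D(P,Q)=2\gamma_k^2(P,Q)$. If it is finite, then $P$ and $Q$ are embeddable.*
2. *If $\rho$ is a metric or a power distance, the following are equivalent:*
   - *(a) $h_E$ is integrable;*
   - *(b) $P$ and $Q$ are embeddable;*
   - *(c) $k$ is integrable with respect to $(P+Q)\times(P+Q)$.*
3. *If $\rho$ is a power distance, then always*
$$D_*(P,Q)=2\gamma_k^2(P,Q),$$
*and the supremum defining $\gamma_k$ may be restricted to bounded functions. In this case, (a)–(c) are equivalent to*
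$$\mathbb E(\|Z\|\wedge\|Z'\|)^q+\mathbb E(\|W\|\wedge\|W'\|)^q<\infty.\tag{5}$$

First moments make $h_E$ integrable, so part 1 contains Theorem 11 of Sejdinovic et al. (2012). Since bounded test functions suffice in part 3, that identity does not depend on how Definition 5 treats non-integrable functions.

### 3.3. The Hilbert–Schmidt Independence Criterion

In the same way, define
$$\mathrm{HSIC}^{1/2}(X,Y)=\sup_F\tfrac12\,\mathbb E\big[F(X,Y)+F(X',Y')-F(X,Y')-F(X',Y)\big].$$
The supremum is over those $F$ in the unit ball of $\mathcal H_\kappa$ for which the expectation is defined. For bounded $F$, the quantity being maximized is $\int F\,d(P_{XY}-P_XP_Y)$. When both embeddings exist, $\mathrm{HSIC}=\|\mu_\kappa(P_{XY})-\mu_\kappa(P_XP_Y)\|^2$. If $X$ or $Y$ is almost surely constant, all our dependence measures vanish, so we exclude that case.

**Theorem 7.** *Let $X$ and $Y$ be nonconstant, with an arbitrary joint distribution.*

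1. *If $\mathcal V^2(X,Y)$ is defined, then $\mathcal V^2(X,Y)=4\,\mathrm{HSIC}(X,Y)$. If it is finite, then $P_{XY}$ and $P_XP_Y$ are embeddable.*
2. *If each of $\rho_{\mathcal X},\rho_{\mathcal Y}$ is a metric or a power distance, the following are equivalent:*
   - *(a) $h_V$ is integrable;*
   - *(b) $P_{XY}$ and $P_XP_Y$ are embeddable;*
   - *(c) $\mathbb E[(1+|k_{\mathcal X}(X,X')|)(1+|k_{\mathcal Y}(Y,Y')|)]<\infty$;*
   - *(d) $\Delta_X$ and $\Delta_Y$ are integrable, and so is the product $\mathbb E(\Delta_X\mid X_1,X_2)\,\mathbb E(\Delta_Y\mid Y_1,Y_2)$ of the doubly centred distances.*

   *The product in (d) then has mean $\mathcal V^2(X,Y)$.*
3. *If both semimetrics are power distances, then always*
$$\mathcal V_*^2(X,Y)=4\,\mathrm{HSIC}(X,Y),$$
*and the supremum defining HSIC may be restricted to bounded functions. In this case, (a)–(d) are equivalent to*
$$\mathbb E\big[(1+\|X\|\wedge\|X'\|)^q\,(1+\|Y\|\wedge\|Y'\|)^r\big]<\infty.\tag{6}$$

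Theorem 12 of Sejdinovic et al. (2012) absorbs the factor 4 into the kernel. Part 1 is close to Janson's (2021) treatment of squared Hilbert distances by Pettis integrals, and the idea should be credited to him. Our contribution lies in parts 2 and 3. Part 2 is a converse to part 1, and it needs some hypothesis on the semimetrics (Example 13). Parts 1 and 3 together show that the four-point formula agrees with the characteristic function definition whenever it is defined, even when its value is infinite.

## 4. Distinguishing Probability Distributions

A semimetric has *strong negative type* if $D(P,Q)>0$ for all distinct $P,Q$ with finite first moments. Sejdinovic et al. (2012), following Lyons (2013), identify this property with injectivity of $\mu_k$ on such measures. For power distances, separation holds without any restriction.

**Proposition 8.** *For power distances and arbitrary distributions, $\gamma_k(P,Q)=0$ if and only if $P=Q$, and $\mathrm{HSIC}(X,Y)=0$ if and only if $X$ and $Y$ are independent.*

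This transfers a known property of the distance side (Székely et al., 2007; Janson, 2021) to the kernel side. For general metrics, the first moment cannot be dropped, although the embeddings exist well beyond it.

**Proposition 9.** *There is a countable metric space of strong negative type carrying distinct probability measures $P,Q$, with finite moments of every order less than one, such that $\mu_k(P)=\mu_k(Q)$ and $D(P,Q)=0$.*

The construction is in the spirit of Lyons's (2013) example separating strict from strong negative type.

## 5. Empirical Estimates

Given independent i.i.d. sequences from $P$ and $Q$, the unbiased estimator of the energy distance is
$$\hat D_n=\frac2{n^2}\sum_{i,j\le n}\rho(Z_i,W_j)-\frac1{n(n-1)}\sum_{i\ne j\le n}\big[\rho(Z_i,Z_j)+\rho(W_i,W_j)\big].$$
Given an i.i.d. sequence from $P_{XY}$, let $\hat{\mathcal V}_n^2$ be the average of $h_V$ over all ordered quadruples of distinct indices up to $n$. This is the unbiased estimator of Székely & Rizzo (2014).

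**Theorem 10.** *Consider power distances.*

1. *If (5) holds, then $\hat D_n\to2\gamma_k^2(P,Q)<\infty$ almost surely. Otherwise $\sup_n|\hat D_n|=\infty$ almost surely.*
2. *Let $X$ and $Y$ be nonconstant. If (6) holds, then $\hat{\mathcal V}_n^2\to4\,\mathrm{HSIC}(X,Y)<\infty$ almost surely. If (6) fails and $q,r\le1$, then $\sup_n|\hat{\mathcal V}_n^2|=\infty$ almost surely.*

Strong laws for the sample distance covariance are usually proved under first moments with respect to the semimetrics (Székely et al., 2007; Janson, 2021). The converses above do not follow formally from Theorems 6 and 7, because a U-statistic can obey a strong law without having an integrable kernel. Latała & Zinn (2000) develop the general theory, from which we borrow the use of random signs.

## 6. Examples

**Example 11.** On the real line with $q=1$, a measure is embeddable if and only if $\int_0^\infty\mathbb P(|Z|>t)^2dt<\infty$. This allows tails of order $t^{-1/2}/\log t$, for which even the half moment is infinite. Theorem 6(3) reaches further. Let $P$ have an arbitrary distribution function $G$, and let $Q$ be its translate by one. Plancherel's theorem gives
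$$\gamma_k^2(P,Q)=\tfrac12D_*(P,Q)=\int(G(t)-G(t-1))^2dt\le1,$$
whether or not the embeddings exist.

**Example 12.** Let $q=r=1$, and let $X$ and $Y$ be standard Cauchy. Then (6) reduces to
$$\int_0^\infty\!\!\int_0^\infty\mathbb P(|X|>s,\,|Y|>t)^2\,ds\,dt<\infty.$$
For a Gaussian copula with correlation $|\varrho|<1$, Gaussian hypercontractivity (Nelson, 1973) bounds the probability by $[\mathbb P(|X|>s)\mathbb P(|Y|>t)]^{1/(1+|\varrho|)}$. The integral converges, so HSIC is finite and $\hat{\mathcal V}_n^2$ is strongly consistent. For the spherical bivariate Cauchy law, the probability is at least $c/\max(s,t)$ for $s,t\ge1$. The integral diverges, and $\hat{\mathcal V}_n^2$ is almost surely unbounded.

**Example 13.** Part 2 of Theorems 6 and 7 fails for general semimetrics. Take $\rho(z,z')=\|z-z'\|^2$ on $\ell^2$, and split the coordinates into blocks of sizes $16^j$, $j\ge1$. With probability $2^{-j}$, let $Z$ consist of independent signs on block $j$ and zeros elsewhere. Let $W=0$. Since $\mathbb E\langle f,Z\rangle^2\le\|f\|^2$, both laws are embeddable. However, $h_E=2\langle Z,Z'\rangle$ is symmetric, and Khintchine's inequality gives $\mathbb E|h_E|\ge c\sum_j4^{-j}4^j=\infty$. Thus $D(P,Q)$ is not defined. The reduction in the proof of Theorem 6 turns this into an example for the distance covariance.

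## 7. Conclusion

For power distances, the equivalence of distance-based and kernel-based discrepancies holds for every distribution. For these distances and for all metrics of negative type, the four-point formulas converge absolutely exactly where the embeddings exist. For the classical statistics, this is also exactly where the unbiased estimators converge almost surely to a finite limit. We have not proved the last converse for the distance covariance when an exponent exceeds one, because our argument uses (3).

## A. Appendix

### A.1. Weak Integrability

For a random vector $U$, let $\Gamma(U)$ be the supremum of $\mathbb E\langle f,U\rangle$ over those $f$ with $\|f\|\le1$ for which it is defined. Put
$$V_{ij}=(\varphi(X_i)-\varphi(X_j))\otimes(\psi(Y_i)-\psi(Y_j)).$$
By (2), $\Delta_X=-2\langle\varphi(X_1)-\varphi(X_3),\varphi(X_2)-\varphi(X_4)\rangle$. This and the definition of HSIC give
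$$h_V=\langle V_{13},V_{24}\rangle,\qquad4\,\mathrm{HSIC}(X,Y)=\Gamma(V_{12})^2.\tag{7}$$

**Lemma 14.** *If $\mathbb E\langle U,U'\rangle$ is defined, it equals $\Gamma(U)^2$. If it is finite, $U$ is weakly integrable.*

*Proof.* Let $I_\pm=\mathbb E\langle U,U'\rangle_\pm$. For a bounded Borel set $A$, put $m_A=\mathbb E[U;U\in A]$. Then
$$\|m_A\|^2=\mathbb E[\langle U,U'\rangle;\ U,U'\in A].$$
Letting $A$ increase through balls gives $I_-\le I_+$.

Suppose $I_+<\infty$, so that $\|m_A\|^2\le I_+$ for all $A$. Taking $A$ to be the part of a ball where $\langle f,\cdot\rangle$ has a fixed sign gives $\mathbb E|\langle f,U\rangle|\le2I_+^{1/2}\|f\|$. Thus $U$ is weakly integrable. By Fubini's theorem, $\mathbb E\langle U,U'\rangle=\|\mathbb EU\|^2=\Gamma(U)^2$.

Suppose instead that $I_-<I_+=\infty$. Then $\|m_A\|\to\infty$ as $A$ increases through balls. By Jensen's inequality, $\mathbb E\langle m_A,U\rangle_-\le I_-$. Hence $\mathbb E\langle m_A,U\rangle$ is defined and is at least $\|m_A\|^2-I_-$. Dividing by $\|m_A\|$ gives $\Gamma(U)=\infty$. ∎

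**Lemma 15.** *For nonconstant $X$ and $Y$, the following are equivalent:*

- *(i) $V_{12}$ is weakly integrable;*
- *(ii) $\varphi(X)$, $\psi(Y)$ and $\varphi(X)\otimes\psi(Y)$ are weakly integrable;*
- *(iii) $P_{XY}$ and $P_XP_Y$ are embeddable.*

*Proof.* Clearly (iii) implies (i).

Assume (i). As $\psi$ is injective and its range is separable, some $g\in\mathcal H_{k_{\mathcal Y}}$ has $g(Y)$ nonconstant. Let $f\in\mathcal H_{k_{\mathcal X}}$. By Fubini's theorem, $(f(X)-f(x))(g(Y)-g(y))$ is integrable for $P_{XY}$-almost every $(x,y)$. Choose two such points with $2\delta=|g(y)-g(y')|>0$. Then $f(X)$ is integrable on $\{|g(Y)-g(y)|\ge\delta\}$ and on $\{|g(Y)-g(y')|\ge\delta\}$, and these events cover the sample space. Thus $\varphi(X)$ is weakly integrable, and by symmetry so is $\psi(Y)$. For $F\in\mathcal H_\kappa$, the variable $F(X,Y)-F(X,y)-F(x,Y)$ is integrable for almost every $(x,y)$. The sections of $F$ lie in the marginal RKHSs, so $F(X,Y)$ is integrable. This proves (ii).

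Assume (ii). Only $P_XP_Y$ needs attention. Take a singular value decomposition $F=\sum_j\sigma_jf_j\otimes g_j$, and independent standard normal variables $N_j$. Two applications of (1) give
$$\mathbb E|F(X,Y')|\le C\,\mathbb E\Big(\sum_j\sigma_j^2g_j(Y)^2\Big)^{1/2}\le C\,\mathbb E\Big|\sum_j\sigma_jN_jg_j(Y)\Big|\le C\,\mathbb E\Big\|\sum_j\sigma_jN_jg_j\Big\|\le C\|F\|.\qquad∎$$

### A.2. Two Operator Bounds

We use the standard feature expansion of the Gaussian kernel. For a Hilbert space $\mathcal Z$, let $\mathcal F=\bigoplus_{n\ge0}\mathcal Z^{\otimes n}$ and
$$G_t(z)=e^{-t\|z\|^2}\Big((2t)^{n/2}z^{\otimes n}/\sqrt{n!}\Big)_{n\ge0},\qquad\Omega=G_t(0)=(1,0,0,\dots).$$
Then $\langle G_t(z),G_t(z')\rangle=e^{-t\|z-z'\|^2}$. By (4), the feature map of a power distance can be realized as
$$\varphi(z)(t)=G_t(z)-\Omega\quad\text{in}\quad\mathcal L=L^2(\pi_q;\mathcal F),$$
with $\mathcal H_k$ the closed span of its range. Every $g\in\mathcal L$ defines a function $\langle g,\varphi(\cdot)\rangle\in\mathcal H_k$ of norm at most $\|g\|$. We write $g_0(t)=\langle g(t),\Omega\rangle$.

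Let $S_0=\{\|z\|<2\}$ and $S_a=\{2^a\le\|z\|<2^{a+1}\}$ for $a\ge1$. Define
$$\chi(z)=\int_1^2e^{-s\|z\|^2}ds,\qquad u_0=1,\qquad u_a(z)=1-\chi(2^{-a}z)\quad(a\ge1).$$
Then $u_a\ge0$ everywhere and $u_a\ge\frac12$ on $S_a$. For any of our semimetrics, put $\Phi=(1,\varphi)\in\mathbb R\oplus\mathcal H_k$, and similarly $\Psi=(1,\psi)$.

**Lemma 16.** *If $\rho$ is a metric or a power distance, there is a bounded operator $T$ on $\mathbb R\oplus\mathcal H_k$ such that*
$$1+|k(z,z')|\le\langle T\Phi(z),\Phi(z')\rangle\quad\text{for all }z,z'.$$
*For a power distance, there is also a bounded operator $R$ into $\ell^2$ with $R\Phi(z)=(2^{aq/2}u_a(z))_{a\ge0}$. Moreover, $\|u_a\|_{\mathcal H_k}\le C2^{-aq/2}$ for $a\ge1$.*

*Proof.* For a metric, take $T$ to be the identity and use (3).

For a power distance, let $I_a=[4^{-a},2\cdot4^{-a}]$. For $(b,g)\in\mathbb R\oplus\mathcal H_k$, put
$$R(b,g)_0=b,\qquad R(b,g)_a=-2^{aq/2}4^a\int_{I_a}g_0(t)\,dt\quad(a\ge1).$$
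The density of $\pi_q$ on $I_a$ is comparable to $2^{aq}4^a$. By the Cauchy–Schwarz inequality, $R(b,g)_a^2\le C\int_{I_a}\|g(t)\|^2\pi_q(dt)$. The intervals are disjoint, so $R$ is bounded. Since $\varphi(z)_0(t)=e^{-t\|z\|^2}-1$, the formula for $R\Phi$ and the bound on $\|u_a\|$ follow.

Now let $z\in S_a$ and $z'\in S_{a'}$, with $\|z\|\le\|z'\|$. If $q\le1$, then $|k(z,z')|\le\|z\|^q$ by (3). If $q>1$, the mean value theorem gives $|k(z,z')|\le C\|z\|\|z'\|^{q-1}$. With $\delta=\min(q/2,1-q/2)$, both cases yield
$$1+|k(z,z')|+(1+\|z\|\wedge\|z'\|)^q\le C\,2^{(a+a')q/2}E_{aa'},\qquad E_{aa'}=2^{-\delta|a-a'|}.\tag{8}$$
The symmetric matrix $E$ has bounded row sums, so it is bounded on $\ell^2$. Its entries and those of $R\Phi$ are nonnegative. Keeping only the $(a,a')$ term of $\langle ER\Phi(z),R\Phi(z')\rangle$ shows that a multiple of $R^*ER$ serves as $T$. ∎

The next lemma shows that multiplication by $\chi(\cdot/\lambda)$ is bounded, uniformly in $\lambda$. Put
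$$\Phi_\lambda(z)=\chi(z/\lambda)\,\big(\lambda^{q/2},\varphi(z)\big)\in\mathbb R\oplus\mathcal L.$$
Since $\chi(z)\le e^{-\|z\|^2}$, we have $\sup_z\|\Phi_\lambda(z)\|\le C\lambda^{q/2}$.

**Lemma 17.** *For a power distance, there are operators $M_\lambda:\mathcal L\to\mathbb R\oplus\mathcal L$, bounded uniformly in $\lambda>0$, such that*
$$M_\lambda\varphi(z)=\Phi_\lambda(z)-\Phi_\lambda(0).$$
*The scalar component of $M_\lambda g$, and each value of its second component, is an integral of $g$ against a bounded operator-valued function over a compact subset of $(0,\infty)$.*

*Proof.* For $0\le p\le1$, let $B_p$ multiply the $n$th component of $\mathcal F$ by $p^{n/2}$. In particular, $B_0$ is the projection onto $\Omega$. Direct computation gives
$$e^{-s\|z\|^2}G_t(z)=B_{t/(t+s)}G_{t+s}(z),\qquad e^{-s\|z\|^2}\Omega=B_0G_s(z),\qquad B_p\Omega=\Omega.$$
Hence, for $\lambda=1$, the required identity holds with $M_1g=\big(\int_1^2g_0(s)\,ds,\ Mg\big)$, where
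$$(Mg)(t)=\int_1^2\big[B_{t/(t+s)}\,g(t+s)-B_0\,g(s)\big]\,ds.$$

We have $\int_1^3\|g(s)\|^2ds\le C\|g\|^2$, which bounds the scalar component. For $t\le1$, the part of $(Mg)(t)$ orthogonal to $\Omega$ has squared norm at most $Ct\|g\|^2$, because $t/(t+s)\le t$. The component along $\Omega$ is
$$\int_2^{2+t}g_0(s)\,ds-\int_1^{1+t}g_0(s)\,ds,$$
and its square is also at most $Ct\|g\|^2$. Since $q<2$, the integral $\int_0^1t\,\pi_q(dt)$ is finite.

For $t\ge1$, we have
$$\|(Mg)(t)\|^2\le2\int_1^2\|g(t+s)\|^2ds+C\|g\|^2.$$
Here the density of $\pi_q$ at $t$ is at most nine times its density at $t+s$, and $\pi_q[1,\infty)<\infty$. Thus $M_1$ is bounded.

Finally, $(O_\lambda g)(t)=\lambda^{q/2}g(t/\lambda^2)$ defines a unitary operator on $\mathcal L$, and $O_\lambda\varphi(z)=\lambda^{q/2}\varphi(z/\lambda)$. Take $M_\lambda=(1\oplus O_\lambda^{-1})M_1O_\lambda$. ∎

### A.3. Proofs of the Equivalence Theorems

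*Proof (Theorem 7).* **Part 1** follows from (7) and Lemmas 14 and 15.

**Part 2.** By part 1, (a) implies (b). If (c) holds, Lemma 14 shows that $\Phi(X)\otimes\Psi(Y)$ is weakly integrable, and Lemma 15 gives (b).

Assume (d). Lemma 14, applied to $\Delta_X$, shows that $\varphi(X_1)-\varphi(X_3)$ is weakly integrable. By Fubini's theorem so is $\varphi(X)$, and likewise $\psi(Y)$. The product in (d) is therefore $4\langle U,U'\rangle$, where
$$U=(\varphi(X)-\mathbb E\varphi(X))\otimes(\psi(Y)-\mathbb E\psi(Y)).$$
By Lemma 14, $U$ is weakly integrable. Lemma 15 gives (b), and the product has mean $4\|\mathbb EU\|^2=4\,\mathrm{HSIC}$.

Now assume (b), and let $\nu=\frac12(P_{XY}+P_XP_Y)$. By Lemma 15, $\Phi\otimes\Psi$ is weakly integrable under $\nu$. By (1), the vectors $m_A=\int_A\Phi\otimes\Psi\,d\nu$ are uniformly bounded. For bounded $A$, Lemma 16 gives
$$\iint_{A\times A}(1+|k_{\mathcal X}|)(1+|k_{\mathcal Y}|)\,d\nu\,d\nu\le\langle(T_{\mathcal X}\otimes T_{\mathcal Y})m_A,m_A\rangle\le C.$$
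The integral over the whole space is thus finite, which proves (c). Next, consider any product $k_{\mathcal X}(X_i,X_j)k_{\mathcal Y}(Y_{i'},Y_{j'})$ with $i\ne j$ and $i'\ne j'$. It is the value of $\kappa$ at two independent points, each with law $P_{XY}$ or $P_XP_Y$. Hence it is integrable, as are its two factors. Since
$$\Delta_X=-2\big[k_{\mathcal X}(X_1,X_2)-k_{\mathcal X}(X_2,X_3)+k_{\mathcal X}(X_3,X_4)-k_{\mathcal X}(X_4,X_1)\big],$$
condition (a) follows. So does (d): form $\Delta_Y$ with the indices $1,2,5,6$, multiply by $\Delta_X$, and condition on the first two observations.

**Part 3, the criterion.** For a finite measure $\nu$, put
$$I(\nu)=\iint(1+\|x\|\wedge\|x'\|)^q(1+\|y\|\wedge\|y'\|)^r\,d\nu\,d\nu,\qquad\Sigma(\nu)=\sum_{a,b\ge0}2^{aq+br}\nu(S_a\times S_b)^2.$$
Then
$$\Sigma(\nu)\le I(\nu)\le C\,\Sigma(\nu).\tag{9}$$
For the first inequality, keep only the pairs lying in a common set $S_a\times S_b$. For the second, use (8) in both variables and the boundedness of the tensor product of the two matrices $E$. The same argument shows that $\Sigma(P_{XY})<\infty$ implies (c).

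Conversely, under (b), the vector $R_{\mathcal X}\Phi(X)\otimes R_{\mathcal Y}\Psi(Y)$ is weakly integrable in $\ell^2\otimes\ell^2$. The $(a,b)$ coordinate of its mean is
$$2^{(aq+br)/2}\,\mathbb E[u_a(X)u_b(Y)]\ge\tfrac14\,2^{(aq+br)/2}P_{XY}(S_a\times S_b).$$
Hence $\Sigma(P_{XY})<\infty$. By (9), conditions (a)–(d) are equivalent to (6).

**Part 3, the identity.** View $V=V_{12}$ as a function of $(t,s)$ in $\mathcal L_{\mathcal X}\otimes\mathcal L_{\mathcal Y}$, a vector-valued $L^2$ space over $\pi_q\times\pi_r$. Its values have norm at most 4, so $v(t,s)=\mathbb EV(t,s)$ always exists. The feature map of $\rho^\varepsilon$ is the restriction of $\varphi$ to $J_\varepsilon$. By (7), the distance covariance for these semimetrics is $\|1_{J_\varepsilon^2}v\|^2$. Therefore $\mathcal V_*^2=\|v\|^2\in[0,\infty]$.

The vector $g=1_{J_\varepsilon^2}v$ defines a bounded function $\langle g,\varphi\otimes\psi\rangle\in\mathcal H_\kappa$ of norm at most $\|g\|$, and $\mathbb E\langle g,V\rangle=\|g\|^2$. Thus $\Gamma(V)\ge\|v\|$, using only bounded test functions.

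It remains to prove $\Gamma(V)\le\|v\|$ when $\|v\|<\infty$. Let $\theta=P_{XY}-P_XP_Y$, so that $v=2\int\varphi\otimes\psi\,d\theta$ pointwise in $(t,s)$. Define $\Psi_\lambda$ on $\mathcal Y$ in the same way as $\Phi_\lambda$. For $\lambda\ge1$, put
$$K=\mathbb E\Phi_\lambda(X)\otimes\mathbb E\Psi_\lambda(Y),\qquad L=\int\Phi_\lambda\otimes\Psi_\lambda\,d\theta,\qquad\sigma=\lambda^{(q+r)/2}.$$
Then $\|K\|\le C\sigma$. Both marginals of $\theta$ vanish, so we may subtract $\Phi_\lambda(0)$ and $\Psi_\lambda(0)$ inside $L$. The integrals in Lemma 17 have compact ranges, and the features have bounded values. Fubini's theorem therefore gives
$$L=\tfrac12(M_\lambda^{\mathcal X}\otimes M_\lambda^{\mathcal Y})v,\qquad\|L\|\le C\|v\|.$$

An element $A$ of $(\mathbb R\oplus\mathcal L_{\mathcal X})\otimes(\mathbb R\oplus\mathcal L_{\mathcal Y})$ has four blocks, of which $A_{00}$ is scalar. Define $\det A=A_{00}A_{11}-A_{10}\otimes A_{01}$. This is a bounded quadratic map that vanishes on simple tensors, and in particular on $K$. Let $\omega_i=\chi(X_i/\lambda)\chi(Y_i/\lambda)$. Expanding $V$ and using the independence of the two observations, we get
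$$v_\lambda:=\mathbb E[\omega_1\omega_2V]=\frac2\sigma\det(K+L).$$
Consequently,
$$\|v_\lambda\|\le\frac C\sigma\big(\|K\|\|L\|+\|L\|^2\big)\le C\big(\|v\|+\|v\|^2\big).$$

As $\lambda\to\infty$, the weights $\omega_1\omega_2$ increase to 1, so $v_\lambda\to v$ pointwise. Being bounded in $L^2$, the vectors $v_\lambda$ converge weakly to $v$. Let $F\in\mathcal H_\kappa$ be such that $\mathbb E\langle F,V\rangle$ is defined. Monotone convergence, applied to the positive and negative parts, gives
$$\mathbb E\langle F,V\rangle=\lim_{\lambda\to\infty}\langle F,v_\lambda\rangle=\langle F,v\rangle\le\|F\|\|v\|.$$
Hence $\Gamma(V)=\|v\|$, and (7) completes the proof. ∎

*Proof (Theorem 6).* Let $Y$ be uniform on $\{0,1\}\subset\mathbb R$, with $r=1$. Let $X$ have law $P$ given $Y=1$ and law $Q$ given $Y=0$. If $X$ is constant, the theorem is trivial.

Otherwise, note that $V_{12}=0$ when $Y_1=Y_2$. Given $Y_1\ne Y_2$, it is distributed as $(\varphi(Z)-\varphi(W))\otimes\psi(1)$, where $\|\psi(1)\|=1$. Thus $h_V$ is distributed as $h_E/2$ with probability $\frac14$, and is zero otherwise. It follows that $\mathcal V^2$ is defined exactly when $D$ is, and that
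$$\mathcal V^2=D/8,\qquad\mathcal V_*^2=D_*/8,\qquad\mathrm{HSIC}=\gamma_k^2/16.$$
A bounded test function $F$ yields the bounded test function $F(\cdot,1)$, of no larger norm. Conditions (a)–(c) of Theorem 7 become those of Theorem 6. Finally, (6) becomes (5), since
$$\mathbb E(\|X\|\wedge\|X'\|)^q=\int_0^\infty\mathbb P(\|X\|>t)^2\,d(t^q)$$
and $X$ has law $(P+Q)/2$. ∎

### A.4. Proofs for Section 4

*Proof (Proposition 8).* Independence gives $v=0$, and so $\mathrm{HSIC}=0$. Conversely, if $\mathrm{HSIC}=0$, then $v(t,s)=0$ for some $t,s>0$. That is, $\int G_t\otimes G_s\,d\theta=0$. Pairing with all vectors $G_t(x')\otimes G_s(y')$ shows that the signed measure $e^{-t\|x\|^2-s\|y\|^2}\theta$ has an identically zero Laplace transform. Its one-dimensional projections vanish, so its Fourier transform vanishes and $\theta=0$. The two-sample statement follows from the reduction above. ∎

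*Proof (Proposition 9).* On the nonzero integers, put
$$\rho(z,z')=2^{|z|}+2^{|z'|}-2\cdot1\{zz'<0\}\qquad(z\ne z').$$
For distinct points, $\rho(x,z)+\rho(z,y)-\rho(x,y)\ge2\cdot2^{|z|}-4\ge0$, so $\rho$ is a metric. If a signed measure $\nu$ has total mass zero and a finite first moment, then
$$-\iint\rho\,d\nu\,d\nu=2\sum_z2^{|z|}\nu_z^2-\Big(\sum_z\operatorname{sgn}(z)\nu_z\Big)^2.\tag{10}$$
Since $\sum_z2^{-|z|}=2$, the Cauchy–Schwarz inequality shows that the right side is nonnegative. It vanishes only for multiples of $\nu_z^*=\operatorname{sgn}(z)2^{-|z|}$, and $\nu^*$ has no first moment. Thus $\rho$ has strong negative type.

Let $P$ and $Q$ be the positive and negative parts of $\nu^*$. They are probability measures with all moments of order less than one, so their embeddings exist as Bochner integrals. Apply (10) to the restriction of $\nu^*$ to $\{|z|\le n\}$, and let $n\to\infty$. This gives $2\|\mu_k(P)-\mu_k(Q)\|^2=4-4=0$. By Theorem 6, $D(P,Q)=0$. ∎

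### A.5. The Strong Law

Let $(\xi_i^+)$ and $(\xi_i^-)$ be independent copies of an i.i.d. sequence $(\xi_i)$, and let $(\epsilon_i)$ be independent random signs. For a statistic $T_n$, put
$$c_n(i,j)=\mathbb E_\epsilon\big[\epsilon_i\epsilon_j\,T_n(\xi_1^{\epsilon_1},\dots,\xi_n^{\epsilon_n})\big].$$

**Lemma 18.** *Suppose that each $T_n$ is a sum of terms involving at most four observations, and that $\sup_n|T_n|<\infty$ almost surely. Then $\sup_n\max_{i<j\le n}|c_n(i,j)|<\infty$ almost surely.*

*Proof.* The sequence $(\xi_i^{\epsilon_i})$ has the law of $(\xi_i)$. For almost every realization of $(\xi_i^\pm)$, there is therefore a finite $K$ with $\mathbb P_\epsilon(\sup_n|T_n|>K)<9^{-4}/4$. Each $T_n$ is a polynomial of degree at most four in the signs. For such polynomials, $\mathbb E_\epsilon T_n^4\le9^4(\mathbb E_\epsilon T_n^2)^2$ (Bonami, 1970). The Paley–Zygmund inequality gives $\mathbb P_\epsilon(T_n^2\ge\frac12\mathbb E_\epsilon T_n^2)\ge9^{-4}/4$. Hence $c_n(i,j)^2\le\mathbb E_\epsilon T_n^2\le2K^2$. ∎

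**Lemma 19.** *Let $(\zeta_i)$ be i.i.d. Consider countably many disjoint measurable cells $A$, with probabilities $p_A$ and weights $w_A\ge1$ such that $\sum_Aw_Ap_A^2=\infty$. Suppose that each cell carries measurable Hilbert-valued maps $U^1,\dots,U^d$ and unit vectors $e^1,\dots,e^d$ with*
$$\|U^\ell\|\le C,\qquad\langle U^\ell,e^\ell\rangle\ge c\quad\text{on the cell},$$
*where $d,c,C$ do not depend on the cell. Call two points of a cell a good pair if $\langle U^\ell(\zeta),U^\ell(\zeta')\rangle\ge c^2/2$ for all $\ell$.*

*Then, almost surely, there are sample sizes $n\to\infty$ and cells $A$ with $w_A/n^2\to\infty$ such that $\zeta_i,\zeta_j$ is a good pair in $A$ for some $i<j\le n$.*

*Proof.* Fix $\ell$, and take $N>2C^2/c^2$ points of a cell. If all pairwise inner products of their values of $U^\ell$ were below $c^2/2$, we would have
$$N^2c^2\le\Big\|\sum U^\ell\Big\|^2\le NC^2+N^2c^2/2,$$
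which is false. Colour each pair that is not good by an index $\ell$ at which it fails. By Ramsey's theorem, there is $N'=N'(d,c,C)$ such that any $N'$ points of a cell include a good pair. By a union bound, two independent points conditioned to lie in a cell form a good pair with probability at least $1/N'^2$.

Let $s_m=\sum p_A^2$, summed over the cells with $4^m\le w_A<4^{m+1}$. Since $\sum_m4^ms_m=\infty$, we can choose integers $n_m\ge2$ with $n_m=o(2^m)$ and $\sum_mx_m=\infty$, where $x_m=n_m^2s_m$. Split the sample into consecutive blocks of lengths $n_m$. Let $H_m$ count the good pairs of block $m$ that lie in the cells contributing to $s_m$. Then $\mathbb EH_m\ge x_m/(4N'^2)$. Distinguishing equal, overlapping and disjoint pairs of indices, and using $\sum p_A^3\le s_m^{3/2}$, we get
$$\mathbb EH_m^2\le x_m+x_m^{3/2}+x_m^2.$$
Hence $\mathbb P(H_m>0)\ge c'\min(1,x_m)$ for a constant $c'>0$. The blocks are independent, so almost surely $H_m>0$ infinitely often. For such $m$, take $n=\sum_{j\le m}n_j=o(2^m)$. ∎

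*Proof (Theorem 10).* **Convergence.** A U-statistic with an integrable kernel converges almost surely to its mean (Hoeffding, 1961). Together with Theorem 7, this settles $\hat{\mathcal V}_n^2$. In $\hat D_n$, we may replace $\rho$ by $-2k$, since the other terms cancel. By Theorem 6, all remaining terms are integrable. Those with $i\ne j$ form U-statistics in the pairs $(Z_i,W_i)$, and $n^{-2}\sum_ik(Z_i,W_i)\to0$. Thus $\hat D_n\to2\gamma_k^2$.

For the converses, boundedness has probability zero or one, by the Hewitt–Savage law. We assume that it has probability one, and contradict Lemma 18. Translations and dilations of the data affect neither boundedness nor conditions (5) and (6). We apply Lemma 19 to $\zeta_i=(\xi_i^+,\xi_i^-)$.

**Converse for the energy distance.** Suppose that $P$ violates (5), and translate so that 0 is in its support. By (9) with a constant second coordinate, $\sum_{a\ge1}2^{aq}P(S_a)^2=\infty$. Fix a realization of $(W_j)$ for which $\hat D_n$ is almost surely bounded, and take $\xi_i=Z_i$. Then
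$$n(n-1)\,c_n(i,j)=\langle f_i,f_j\rangle,\qquad f_i=\varphi(Z_i^+)-\varphi(Z_i^-).$$
Use the cells $\{Z^+\in S_a,\ \|Z^-\|\le\frac12\}$, $a\ge1$, with weights $2^{aq}$. On such a cell, $u_a(Z^+)-u_a(Z^-)\ge\frac12-\frac18$. By Lemma 16, the map $2^{-aq/2}(\varphi(Z^+)-\varphi(Z^-))$ and the unit vector $u_a/\|u_a\|$ meet the conditions of Lemma 19. Along the resulting good pairs, $c_n(i,j)\ge c\,2^{aq}/n^2\to\infty$, which is a contradiction.

**Converse for the distance covariance.** Let $q,r\le1$, and suppose that $I(P_{XY})=\infty$.

*Step 1: choosing the origin.* Since $X$ and $Y$ are nonconstant, the support of $P_{XY}$ contains two points $(x^0,y^0)$ and $(x^1,y^1)$ that differ in both coordinates. For small $\delta>0$, the two sets
$$\{\|x-x^j\|\ge\delta,\ \|y-y^j\|\ge\delta\},\qquad j=0,1,$$
cover all but a bounded set. The functional $\Sigma^{1/2}$ is subadditive. By (9), the restriction of $P_{XY}$ to one of the two sets therefore has $I=\infty$. Move the corresponding point to the origin and dilate by $2/\delta$. The origin is now in the support. By (9), after exchanging $X$ and $Y$ if necessary,
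$$\sum_{a\ge b\ge1}2^{aq+br}P_{XY}(S_a\times S_b)^2=\infty.$$

*Step 2: good pairs.* For $a\ge b\ge1$, write $\alpha=2^{aq}$ and $\beta=2^{br}$. Use the cell
$$\{X^+\in S_a,\ Y^+\in S_b,\ \|X^-\|\le\tfrac12,\ \|Y^-\|\le\tfrac12\},$$
with weight $\alpha\beta$. If $\mathbb Ek_{\mathcal Y}(Y,Y')<\infty$, let $m=\mathbb E\psi(Y)$, which exists by Lemma 14. Otherwise let $m=0$. Take the three maps
$$\alpha^{-1/2}(\varphi(X^+)-\varphi(X^-)),\qquad\beta^{-1/2}(\psi(Y^+)-\psi(Y^-)),\qquad\beta^{-1/2}(\psi(Y^+)-m).$$
They are uniformly bounded. The normalized functions $u_a$ and $u_b$ serve as unit vectors for the first two maps, and for the third if $m=0$.

Suppose that $m=\mathbb E\psi(Y)$. Then $u_b$ still serves for all large $b$, because $\mathbb Eu_b(Y)\to0$. For the finitely many remaining $b$, normalize $u=1-\chi(\lambda\,\cdot)\in\mathcal H_{k_{\mathcal Y}}$, with $\lambda$ large and fixed. This works because, for $\|y\|\ge2$,
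$$\langle u,\psi(y)-m\rangle=\mathbb E\chi(\lambda Y)-\chi(\lambda y)\ge\mathbb P(\|Y\|\le1)\,e^{-2\lambda^2}-e^{-4\lambda^2}>0.$$
Lemma 19 now supplies good pairs with $n\to\infty$ and $\alpha\beta/n^2\to\infty$. Since $a\ge b$, we also have $\alpha\to\infty$. All limits below are along this sequence.

*Step 3: the coefficient.* Label the good pair $1,2$. Let $3,4$ stand for two other distinct indices, each with a choice of sign, and let $\operatorname{Av}$ average over all such choices. Abbreviate $\varphi_i^\pm=\varphi(X_i^\pm)$ and $\psi_i^\pm=\psi(Y_i^\pm)$. Put $f_i=\varphi_i^+-\varphi_i^-$ and $g_i=\psi_i^+-\psi_i^-$.

There are twelve ways to place the good pair among the four arguments of $h_V$. In eight of them, its members lie in different factors of the inner product (7), and in four they lie in the same factor. Hence
$$\begin{aligned}n(n-1)\,c_n(1,2)=\operatorname{Av}\Big[&\,2\big\langle f_1\otimes(\psi_1^+-\psi_3)+(\varphi_1^--\varphi_3)\otimes g_1,\ f_2\otimes(\psi_2^+-\psi_4)+(\varphi_2^--\varphi_4)\otimes g_2\big\rangle\\&-\langle f_1\otimes g_2+f_2\otimes g_1,\,V_{34}\rangle\Big].\end{aligned}$$

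Almost surely, empirical measures on a separable metric space converge weakly (Varadarajan, 1958). The convergence is then uniform over any uniformly bounded, equicontinuous family of functions (Ranga Rao, 1962). Omitting two indices changes the empirical measure by only $O(1/n)$ in total variation.

By (3), we have $|f_i(x)|\le2\alpha\wedge\|x\|^q$ and $|g_i(y)|\le2\beta$ for $i=1,2$. Tightness of the empirical measures gives $\operatorname{Av}(2\alpha\wedge\|X_3\|^q)=o(\alpha)$. So the term containing $V_{34}$ averages to $o(\alpha\beta)$. The same holds for the two cross terms of the first inner product, which have the form
$$\big(f_1(X_2^-)-f_1(X_4)\big)\big(g_2(Y_1^+)-g_2(Y_3)\big).$$
Again by (3), $\langle\varphi_1^--\varphi_3,\varphi_2^--\varphi_4\rangle\ge-2$. For a good pair, $0\le\langle g_1,g_2\rangle\le C\beta$. Therefore
$$n(n-1)\,c_n(1,2)\ge2\langle f_1,f_2\rangle\Lambda-o(\alpha\beta),\qquad\Lambda=\operatorname{Av}\langle\psi_1^+-\psi_3,\ \psi_2^+-\psi_4\rangle.\tag{11}$$

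*Step 4: a lower bound for $\Lambda$.* Write $y_i=Y_i^+$ and $e(y)=\mathbb Ek_{\mathcal Y}(y,Y)$. The functions $k_{\mathcal Y}(y,\cdot)/\|y\|^r$, $\|y\|\ge2$, are bounded by 1 and are 1-Lipschitz for $\rho_{\mathcal Y}$. Uniform convergence over this family gives
$$\Lambda=k_{\mathcal Y}(y_1,y_2)-e(y_1)-e(y_2)+\operatorname{Av}k_{\mathcal Y}(Y_3,Y_4)+o(\beta).$$
Truncating the nonnegative kernel $k_{\mathcal Y}$ and applying Hoeffding's theorem gives
$$\liminf\operatorname{Av}k_{\mathcal Y}(Y_3,Y_4)\ge\mathbb Ek_{\mathcal Y}(Y,Y').$$

If the right side is finite, it equals $\|m\|^2$, and $e(y)=\langle\psi(y),m\rangle$. Since the pair is good, eventually
$$\Lambda\ge\langle\psi(y_1)-m,\psi(y_2)-m\rangle-o(\beta)\ge c\beta.$$
If it is infinite, then $m=0$, and goodness gives $k_{\mathcal Y}(y_1,y_2)\ge c_1\beta$ for a fixed $c_1>0$. By (3) and dominated convergence, $e(y)=o(\|y\|^r)$ as $\|y\|\to\infty$. Thus $e(y_1)+e(y_2)\le c_1\beta/2+C$. Since $\operatorname{Av}k_{\mathcal Y}(Y_3,Y_4)\to\infty$, we again have $\Lambda\ge c\beta$ eventually.

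Finally, $\langle f_1,f_2\rangle\ge c\alpha$ for a good pair. By (11), $c_n(1,2)\ge c\,\alpha\beta/n^2\to\infty$, which contradicts Lemma 18. ∎
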